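# Approximating Support by Selecting Issues: Nearly Tight Conditional Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In election control through issue selection, an adversary chooses which issues the voters consider, hoping to win as many votes as possible for a target candidate. Lu, Zhang, Rabinovich, Obraztsova and Vorobeychik proved that with two candidates and real-valued issues there is no constant-factor approximation unless P = NP. We show that, under the randomized Almost-Exponential Time Hypothesis, the best polynomial-time ratio in terms of the number $n$ of voters is $n/(\log n)^{1+o(1)}$. The lower bound exceeds a ratio known to be achievable for Maximum Independent Set, on which the earlier hardness rests. It holds even if some selection of issues wins 99% of the votes. Under the same promise, winning more than $n^{\varepsilon}$ votes is NP-hard for every fixed $\varepsilon\in(0,1)$. The upper bound is an unconditional $O(n\log\log n/\log n)$-approximation.

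## 1 Introduction

Research on election control asks whether computational cost can deter a party that wants to change an election's outcome. Lu et al. [20] introduced a form of control in which nobody's opinion changes. Voters and candidates hold fixed positions on a list of issues, and the adversary decides which issues are salient. Each voter then supports the candidate who is closest on those issues. The task of maximizing the target's vote count is called Max Support. Their central negative result is that it has no constant-factor approximation, even with two candidates, unless P = NP.

To see what this leaves open, imagine a campaign which knows that some agenda would bring it 99% of the vote. Can it efficiently find an agenda that brings a majority, or even 1%? The reduction in [20] does not answer this. It encodes independent sets, and when a graph has an independent set containing 99% of its vertices, one containing 98% is easy to find.

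We study the case of two candidates, real-valued issues and $n$ voters. Fix small constants $\eta,\varepsilon>0$, and suppose that some agenda wins $(1-\eta)n$ votes. We show that no polynomial-time algorithm can guarantee more than:

- $n^{\varepsilon}$ votes, if P ≠ NP (Theorem 3.3);
- $(\log n)^{C}$ votes, for some constant $C$, if 3SAT has no randomized $2^{O(N^a)}$-time algorithm for some $a>0$ (Theorem 3.4);
- $(\log n)^{1+\varepsilon}$ votes, under the randomized Almost-Exponential Time Hypothesis (Theorem 3.5).

The last bound is our main result. It is nearly matched by a deterministic $O(n\log\log n/\log n)$-approximation (Theorem 4.2). All of these results hold for every $l_p$ norm with fixed integer $p\ge1$, and for both tie-breaking rules of [20].

Ratios are measured in the number of voters, and running times in the size of the whole input. The instances in the last two lower bounds have a number of issues quasi-polynomial in $n$.

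### 1.1 Related Work

**Election Control.** The computational study of control began with Bartholdi et al. [8]. Following Lu et al. [20], Estornell et al. [14] let the adversary reweight the issues, and Wu et al. [23] let it change how a candidate is perceived. Alon et al. [3] studied the related problem of choosing a bundle of binary proposals that voters accept. Our lower bounds need non-binary positions, since the binary two-candidate problem has a 2-approximation [20].

**Hardness of Approximation.** Two-candidate Max Support is a maximum feasible subsystem problem in 0–1 variables. Amaldi and Kann [6] related such problems to Maximum Independent Set. The reduction in [20] uses one voter per vertex and preserves the optimum, so it implies more than is stated there. It gives NP-hardness of the ratio $n^{1-\varepsilon}$ [18, 25]. It also gives hardness of $n/2^{(\log n)^{3/4+\varepsilon}}$ unless NP has randomized quasi-polynomial algorithms [19]. These are the strongest earlier bounds we know of.

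No improvement in the hardness of independent set could yield our main theorem through that reduction, because Feige [15] approximates independent set within $O(n(\log\log n)^2/\log^3 n)$.

**Techniques.** Creating one object for each accepting view of a verifier is due to Feige et al. [16], and we amplify gaps with dispersers as Zuckerman does [24, 25]. Dinur and Safra [13] used low-error PCPs against solutions that give several labels to a variable. Subexponential reductions built on large random subformulas appear in [1, 21]. Lemma 3.7 adapts the list-shrinking argument of property testing [4, 5], and is related to the subsampling theorems of [7]. Our algorithm uses the partitioning method of Halldórsson [17], enumeration of voter subsets as in [14], and the fourth moment method [9].

## 2 Maximizing Support through Issue Selection

An election has $\ell$ issues, two candidates $c_1,c_2\in\mathbb Q^\ell$, and voters $v_1,\dots,v_n\in\mathbb Q^\ell$. The target is $c_1$. For a fixed integer $p\ge1$, the *margin* of voter $j$ on issue $e$ is
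$$M_{je}=|c_{2e}-v_{je}|^p-|c_{1e}-v_{je}|^p .$$
A nonempty set $S$ of issues *wins* voter $j$ if $\sum_{e\in S}M_{je}\ge0$ under best-case tie-breaking, or if $\sum_{e\in S}M_{je}>0$ under worst-case tie-breaking.

**Definition 2.1 (Two-Candidate Max Support, TCMS [20]).** Find a nonempty set of issues that wins the largest possible number of voters. We denote this number by OPT.

A $\rho$-approximation wins at least $\mathrm{OPT}/\rho$ voters.

**Definition 2.2 ($\mathrm{Gap}(\eta,f)$).** Distinguish elections with $\mathrm{OPT}\ge(1-\eta)n$ from elections with $\mathrm{OPT}\le f(n)$.

Any algorithm that wins more than $f(n)$ voters whenever $\mathrm{OPT}\ge(1-\eta)n$ solves this problem. In particular, so does any approximation with ratio below $(1-\eta)n/f(n)$.

Throughout, $\eta\in(0,1/2)$ and $\varepsilon\in(0,1)$ are arbitrary constants, and $\log$ has base 2. Randomized algorithms have bounded error. We write $N$ for the number of clauses of a 3SAT instance, and assume that it is sufficiently large.

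**Hypothesis 2.3 (Randomized Almost-ETH).** For every constant $a<1$, no randomized algorithm decides 3SAT in time $2^{O(N^a)}$.

Manurangsi [21] proposed the Almost-Exponential Time Hypothesis after the Exponential Time Hypothesis was refuted in 2026. As explained there, the refuting algorithm is consistent with the weaker hypothesis. Counting clauses or variables makes no difference, by sparsification [21, Lemma 4]. The randomized version is also considered in [26].

## 3 Hardness with Real-Valued Issues

We first show that a voter can express a demand together with a veto. All three reductions then follow one plan. The demands can be met either by one correct proof or by a large collection of inconsistent proof fragments, and the vetoes make large collections lose nearly every voter.

### 3.1 Issue Selection with Vetoes

A *test* over a finite set $U$ is a pair $(\mathcal C,P)$. Here $\mathcal C$ is a family of subsets of $U$, called *certificates*, and $P\subseteq U$ is the *veto set*. A set $W\subseteq U$ *covers* $\mathcal C$ if it contains a certificate. It *passes* the test if it covers $\mathcal C$ and is disjoint from $P$. The *value* of a list of tests is the largest number of them passed by a single set.

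**Lemma 3.1.** *From $n$ explicitly listed tests $(\mathcal C_j,P_j)$ one can construct, in polynomial time, an election with $n$ voters and $\ell=1+\sum_j|\mathcal C_j|$ issues in which OPT equals the value of the tests. The same election works for every $p$ and both tie-breaking rules.*

*Proof.* Create an issue $(j,C)$ for each $j$ and each $C\in\mathcal C_j$, and one further issue $(0,\emptyset)$. On every issue, put $c_1$ at $1$ and $c_2$ at $-1$. On issue $(i,C)$, put voter $j$ at
$$\begin{cases}-1&\text{if }C\cap P_j\ne\emptyset,\\ 1/\ell&\text{if }C\cap P_j=\emptyset\text{ and }i=j,\\ -1/\ell^2&\text{otherwise.}\end{cases}$$
The margin at position $v\in[-1,1]$ is $\varphi(v)=(1+v)^p-(1-v)^p$. This is a nonzero odd polynomial with nonnegative coefficients. Hence $0<\varphi(v/\ell)\le\varphi(v)/\ell$ for $v\in(0,1]$.

Let $S$ be a nonempty set of issues, and let $W(S)$ be the union of their certificates. If $W(S)$ meets $P_j$, the total margin of voter $j$ is at most $-\varphi(1)+(\ell-1)\varphi(1/\ell)<0$.

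Suppose instead that $W(S)$ misses $P_j$. If $S$ has no issue of the form $(j,C)$, every term of the total margin is negative. If it has one, the total is at least $\varphi(1/\ell)-(\ell-1)\varphi(1/\ell^2)>0$.

Thus ties never occur, and $W(S)$ passes the test of every voter won by $S$. Conversely, given $W$, select all issues $(i,C)$ with $C\subseteq W$. This nonempty set wins every voter whose test $W$ passes. ∎

### 3.2 Hardness under Classical Assumptions

Consider a constraint satisfaction problem (CSP) with $K$ variables over an alphabet $\Sigma$, in which each constraint involves at most $k$ variables. Let $U$ be the set of all pairs $(x,a)$ of a variable and a label. Fix an integer $g\ge1$ and a pairwise independent family of functions $f:\Sigma\to\{0,1\}^g$ with uniform values, indexed by strings of $O(g+\log|\Sigma|)$ bits.

A *seed* consists of a constraint $\psi$ and the index of a function $f$. It defines a *basic test*. The certificates are the satisfying assignments of $\psi$, viewed as subsets of $U$. The veto set is
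$$\{(x,a): x\text{ occurs in }\psi,\ f(a)=0^g\}.$$

**Lemma 3.2.**

*(a) If the CSP is satisfiable, some set passes all but a $k2^{-g}$ fraction of the basic tests.*

*(b) Suppose no assignment satisfies more than a $2^{-(2k+1)g}$ fraction of the constraints. Then there is a collection $\mathcal A$ of at most $(|\Sigma|+1)^{(4^g+1)K}$ sets of seeds, each of density at most $2^{1-g}$, with the following property. For every $W\subseteq U$, the seeds of all basic tests passed by $W$ lie in a single member of $\mathcal A$.*

*Proof.* For (a), take a satisfying assignment. It covers every test, and each variable of $\psi$ causes a veto with probability $2^{-g}$.

For (b), put $L=4^g$. Call a variable *crowded* if it has more than $L$ labels in $W$. Obtain $W'$ from $W$ by keeping exactly $L+1$ labels of each crowded variable and all labels of the others. There are at most $(|\Sigma|+1)^{(L+1)K}$ possibilities for $W'$, and $W'$ determines which variables are crowded. Let $A(W')$ consist of the seeds of two kinds:

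1. $\psi$ has a crowded variable, and $W'$ misses the veto set;
2. $\psi$ has no crowded variable, and $W'$ contains a satisfying assignment of $\psi$.

The seed of every test passed by $W$ belongs to $A(W')$.

For the first kind, fix $\psi$ and one of its crowded variables. The number of kept labels $a$ of this variable with $f(a)=0^g$ has mean above $2^g$ and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $2^{-g}$.

For the second kind, assign each variable an independent uniform label from $W'$, or any label if it has none. Each constraint of this kind is satisfied with probability at least $L^{-k}$. These constraints therefore make up at most a fraction $L^k2^{-(2k+1)g}=2^{-g}$. ∎

The *product* of several tests has as certificates all unions of one certificate from each factor. Its veto set is the union of their veto sets. A set passes the product exactly when it passes every factor.

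**Theorem 3.3.** *$\mathrm{Gap}(\eta,n^\varepsilon)$ is NP-hard.*

*Proof.* We use two known results.

- *Low-error PCPs* ([11]; see [12, Theorem 1.5]). There is a polynomial-time reduction from 3SAT to CSPs of constant arity $k$, with $\log|\Sigma|=O(\sqrt{\log N})$ and constraints indexed by strings of $O(\log N)$ bits. Satisfiable formulas give satisfiable CSPs. For unsatisfiable formulas, every assignment satisfies at most a $2^{-\sqrt{\log N}}$ fraction of the constraints.
- *Dispersers* [25]. For constant $\zeta>0$ and $s=s(r)\in(0,1/2]$, there is a polynomial-time computable map $D:\{0,1\}^r\times[t]\to\{0,1\}^{r'}$ with $t=O(1+r/\log(1/s))$ and $r'=\Omega(r)$. For every set $X$ of at least $2^{\zeta r}$ inputs, $D(X\times[t])$ has density at least $s$. The hidden constants depend only on $\zeta$.

Form the basic tests of this CSP with $g=\lfloor\sqrt{\log N}/(2k+1)\rfloor$. After padding with unused bits, the seeds are the strings of some length $\mu=\Theta(\log N)$.

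Take $\zeta=\varepsilon/2$. Let $r$ be a constant multiple of $\mu$, large enough that $\mu\le\varepsilon r/2$ and $\mu\le r'$. Take $s=2^{-c\sqrt r}$, with a constant $c>0$ small enough that $s>2^{1-g}$. Then $t=O(\sqrt{\log N})$. Truncate the outputs of $D$ to $\mu$ bits, which cannot decrease the density of an image.

For each $(x,y)\in\{0,1\}^r\times\{0,1\}^\mu$, take the product of the basic tests with seeds $D(x,i)\oplus y$, $i\in[t]$. This gives $n=2^{r+\mu}=N^{O(1)}$ tests, each with at most $|\Sigma|^{kt}=N^{O(1)}$ certificates.

Suppose the formula is satisfiable. For uniform $(x,y)$, each of the $t$ seeds is uniform. By Lemma 3.2(a), some set fails at most a $tk2^{-g}=o(1)$ fraction of the products.

Suppose it is unsatisfiable, and fix $W$ and $y$. By Lemma 3.2(b), the strings $z$ for which $W$ passes the basic test with seed $z\oplus y$ have density below $s$. So $W$ passes the product $(x,y)$ for fewer than $2^{\zeta r}$ choices of $x$. The value is at most $2^{\mu+\zeta r}\le n^\varepsilon$. Lemma 3.1 completes the reduction. ∎

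Thus deciding whether $c_1$ can win stays NP-hard when the only possibilities are a landslide and a vanishing vote share. If the reduction may take subexponential time, $n^\varepsilon$ can be lowered to a polylogarithm.

**Theorem 3.4.** *Suppose that, for some $a>0$, no randomized algorithm decides 3SAT in time $2^{O(N^a)}$. Then there is a constant $C$ such that $\mathrm{Gap}(\eta,(\log n)^C)$ has no randomized polynomial-time algorithm.*

*Proof.* Moshkovitz and Raz [22] reduce 3SAT, for any $\delta=\delta(N)>0$, to a CSP of arity 2 with $\mathrm{poly}(N/\delta)$ variables and constraints and with $\log|\Sigma|\le\mathrm{poly}(1/\delta)$. The time is polynomial in $N/\delta$ and $|\Sigma|$. Satisfiable formulas give satisfiable CSPs. Otherwise no assignment satisfies more than a $\delta$ fraction of the constraints.

For a small constant $\alpha>0$, put
$$g=\lceil\alpha\log N\rceil,\qquad \delta=2^{-5g},\qquad t=\lceil N^{\alpha/2}\rceil,\qquad n=2^t .$$
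Draw $n$ independent tests, each a product of $t$ independent uniform basic tests, and apply Lemma 3.1. This takes time $2^{N^{O(\alpha)}}$, which is $2^{O(N^a)}$ when $\alpha$ is small enough.

In the satisfiable case, the set from Lemma 3.2(a) fails each product with probability at most $2t2^{-g}=o(1)$. By Markov's inequality, the value is at least $(1-\eta)n$ with probability $1-o(1)$.

In the unsatisfiable case, Lemma 3.2(b) gives $|\mathcal A|\le2^s$ for an integer $s=N^{O(1)}$. All $t$ seeds of a product lie in a given member of $\mathcal A$ with probability at most $4^{-t}=n^{-2}$. The probability that some member contains the seeds of $s+1$ products is at most
$$2^s\binom n{s+1}n^{-2(s+1)}\le\frac1n .$$
Outside this event the value is at most $s$. Since $\log n\ge N^{\alpha/2}$, we have $s\le(\log n)^C$ for a constant $C$. A polynomial-time algorithm for the gap problem would therefore decide 3SAT in randomized time $2^{O(N^a)}$. ∎

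### 3.3 Hardness under Almost-ETH

We now bring the exponent $C$ down to $1+\varepsilon$.

**Theorem 3.5.** *Under randomized Almost-ETH, $\mathrm{Gap}(\eta,(\log n)^{1+\varepsilon})$ has no randomized polynomial-time algorithm. Consequently, for every $\varepsilon>0$, TCMS has no randomized polynomial-time $n/(\log n)^{1+\varepsilon}$-approximation.*

The proof uses two lemmas. The first shows that random vetoes reduce the value to roughly the bit length of an honest proof, provided that small sets rarely cover a random family.

**Lemma 3.6.** *Let $\mathcal D$ be a distribution on families of subsets of $U$, and let $K\ge1$ and $n\ge3$ be integers. Let $\theta$ be the power of two in $(\eta/(200K),\eta/(100K)]$. Draw $n$ independent tests, with $\mathcal C_j\sim\mathcal D$ and with each element of $U$ placed in $P_j$ independently with probability $\theta$.*

*(a) If a set of size at most $K$ covers every family in the support of $\mathcal D$, the value is at least $(1-\eta)n$ with probability at least $0.99$.*

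*(b) If every set of size at most $600K\ln n/\eta$ covers $\mathcal C\sim\mathcal D$ with probability at most $n^{-2}$, the value is at most $\lceil600K\ln(|U|+1)/\eta\rceil$ with probability at least $1-1/n$.*

*Proof.* The set in (a) meets each $P_j$ with probability at most $K\theta\le\eta/100$. Markov's inequality gives the claim.

For (b), put $\Lambda=\lceil2\ln n/\theta\rceil\le600K\ln n/\eta$ and $s=\lceil\Lambda\ln(|U|+1)/\ln n\rceil$. There are at most $(|U|+1)^\Lambda\le n^s$ sets $W$ with $|W|\le\Lambda$.

If $|W|<\Lambda$, call an index $j$ *favorable* for $W$ when $W$ covers $\mathcal C_j$. If $|W|=\Lambda$, call $j$ favorable when $W$ misses $P_j$. For fixed $W$ these events are independent over $j$. Each has probability at most $n^{-2}$, by the hypothesis in the first case and because $(1-\theta)^\Lambda\le n^{-2}$ in the second.

Hence some such $W$ has more than $s$ favorable indices with probability at most $n^s\binom n{s+1}n^{-2(s+1)}\le1/n$. Suppose this does not happen. A set of size below $\Lambda$ then passes at most $s$ tests. Any other set has a subset of size $\Lambda$, and so misses at most $s$ veto sets. The value is at most $s$, which is at most the stated bound. ∎

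**Construction.** By Dinur's PCP theorem ([10]; see [21, Theorem 6]), there are constants $\gamma\in(0,1)$ and $d\in\mathbb N$ and a polynomial-time reduction from 3SAT with the following properties. The output is a 3CNF formula $\Phi$ with $m\le N(\log N)^{O(1)}$ clauses, in which every variable occurs in at most $d$ clauses. If the input is satisfiable, so is $\Phi$. Otherwise every assignment falsifies at least $\gamma m$ clauses. By taking disjoint copies we may assume $m\ge N$.

Fix a rational $\beta\in(0,1/4)$ with $(1-2\beta)(1+\varepsilon)>1$, and put $b=\lceil m^\beta\rceil$. For large $m$ we have $3db^2\le m$.

Partition the at most $3m$ variables into at most $4m/b$ *variable blocks* of size at most $b$. Each variable block meets at most $bd$ clauses, so each clause shares a variable block with fewer than $3bd$ others. Greedily color the clauses with $3bd$ colors, giving different colors to clauses that share a variable block.

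Cut each color class into *clause blocks* of size $b$, with at most one smaller block per class. There are at most $m/b+3bd\le2m/b$ clause blocks, and

$$\text{distinct clauses of a clause block meet disjoint sets of variable blocks.}\tag{1}$$

A *label* of a variable block is an assignment to its variables. A label of a clause block is an assignment to the variables of its clauses that satisfies all these clauses. By (1), every clause block has a label. Let $K\le6m/b$ be the total number of blocks, and let $U$ be the set of pairs (block, label). Then $|U|\le K8^b$.

Set
$$q=m^3,\qquad h=\left\lfloor\frac{32m(1+\log q)}{\gamma b^2}\right\rfloor,\qquad n=2(2q)^h,\qquad t=\left\lceil\frac{48d}{\gamma}\log n\right\rceil .$$

To sample a family from $\mathcal D$, draw clause blocks $Y_1,\dots,Y_t$ and variable blocks $X_1,\dots,X_t$, all independently and uniformly. Consider each assignment to the variables of these blocks that satisfies all clauses in $Y_1,\dots,Y_t$. It contributes one certificate, which pairs each sampled block with the restriction of the assignment to that block. There are at most $2^{4bt}$ certificates.

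**Lemma 3.7.** *Suppose every assignment falsifies at least $\gamma m$ clauses of $\Phi$. Then every $W\subseteq U$ with $|W|\le q$ covers $\mathcal C\sim\mathcal D$ with probability at most $n^{-2}$.*

*Proof.* A union bound over the labels of all $2t$ sampled blocks would be too costly. We show that it is enough to guess $h$ of them.

A *state* gives each variable block $X$ a list $L_X$ of labels. Initially, $L_X$ consists of the labels of $X$ in $W$. A state is *terminal* if at least $\gamma m/(4db)$ lists are empty. To *impose* a label $a$ of a clause block is to delete, from every list, the labels that disagree with $a$ on a common variable.

*Many clause blocks are useful.* Given a nonterminal state, let $\sigma$ assign each variable its majority value in the list of its block, using 0 for ties and empty lists. Call a clause *critical* if $\sigma$ falsifies it and it meets only blocks with nonempty lists. Blocks with empty lists meet fewer than $\gamma m/4$ clauses, so at least $\gamma m/2$ clauses are critical.

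Call a clause block *useful* if it has at least $\gamma b/8$ critical clauses. The other blocks contain at most $(2m/b)(\gamma b/8)=\gamma m/4$ critical clauses in total. Hence at least $\gamma m/(4b)$ clause blocks are useful, which is at least a $\gamma/8$ fraction of them.

*Every label of a useful block shrinks many lists.* Let $a$ be a label of a useful block. Each critical clause of the block is satisfied by $a$ and falsified by $\sigma$, so it has a variable on which they differ. Imposing $a$ deletes at least half of the nonempty list of that variable's block. By (1), different critical clauses affect different lists in this way.

It follows that the potential
$$\sum_{X:\,L_X\neq\emptyset}\bigl(1+\lfloor\log|L_X|\rfloor\bigr)$$
falls by at least $\gamma b/8$. The potential is nonnegative and starts at no more than $(4m/b)(1+\log q)$. So any sequence of such impositions has length at most $h$.

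*A fixed sequence of guesses rarely succeeds.* For each clause block $Y$, fix a sequence $a_{Y,1},\dots,a_{Y,q}$ of its labels, with repetitions allowed, that includes all its labels in $W$.

Each $u\in[q]^h$ defines a process which starts from the initial state and scans $Y_1,\dots,Y_t$. Whenever the state is nonterminal and $Y_i$ is useful for it, the process takes the next unused entry $u_r$ and imposes $a_{Y_i,u_r}$. By the potential bound it never runs out of entries. Let $E_u$ be the event that all of $X_1,\dots,X_t$ have nonempty lists at the end.

Fix $u$. Let $I_i$ indicate that, just before step $i$, either the state is terminal or $Y_i$ is useful. Given $Y_1,\dots,Y_{i-1}$, we have $I_i=1$ with probability at least $\gamma/8$. Therefore
$$\mathbb E\bigl[2^{-\sum_i I_i}\bigr]\le(1-\gamma/16)^t .$$
If the final state is nonterminal, then $\sum_iI_i$ is the number of impositions, which is at most $h$. By Markov's inequality, this happens with probability at most $2^he^{-\gamma t/16}$.

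If the final state is terminal, at least a $\gamma/(16d)$ fraction of the lists are empty. The $X_i$ are independent of the final state, so they all avoid these blocks with probability at most $e^{-\gamma t/(16d)}$. Altogether,
$$\Pr[E_u]\le2^{h+1}e^{-\gamma t/(16d)} .$$

*A certificate supplies successful guesses.* Suppose $W$ contains the certificate of an assignment $\tau$. Choose the entries of $u$ one at a time so that every imposed label is a restriction of $\tau$, and fill any remaining entries arbitrarily. The restriction of $\tau$ to each $X_i$ starts in $L_{X_i}$ and is never deleted, so $E_u$ occurs.

A union bound over $u\in[q]^h$ now gives
$$\Pr[W\text{ covers }\mathcal C]\le2(2q)^he^{-\gamma t/(16d)}\le n\cdot n^{-3}=n^{-2}.\qquad∎$$

*Proof of Theorem 3.5.* Draw $n$ tests as in Lemma 3.6, using the distribution $\mathcal D$ above, and convert them to an election by Lemma 3.1. We have
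$$\log n=\Theta(m^{1-2\beta}\log^2m),\qquad t=\Theta(\log n).$$
The construction takes time polynomial in $n2^{4bt}|U|$. This is $2^{O(m^{1-\beta}\log^2m)}\le2^{O(N^{1-\beta/2})}$.

If $\Phi$ is satisfiable, the restrictions of a satisfying assignment to the $K$ blocks form a set that covers every family. By Lemma 3.6(a), $\mathrm{OPT}\ge(1-\eta)n$ with probability at least $0.99$.

Otherwise, since $600K\ln n/\eta=O(m^2)\le q$, Lemma 3.7 supplies the hypothesis of Lemma 3.6(b). With probability at least $1-1/n$,
$$\mathrm{OPT}=O(K\log(|U|+1))=O(Kb)=O(m).$$
Because $(1-2\beta)(1+\varepsilon)>1$, this is at most $(\log n)^{1+\varepsilon}$ for large $m$.

A polynomial-time algorithm for the gap problem would thus decide 3SAT in randomized time $2^{O(N^{1-\beta/2})}$, contrary to Hypothesis 2.3. The statement about approximation follows by applying this with a smaller $\varepsilon$. ∎

## 4 An Algorithmic Approach

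We now show that the exponent 1 in Theorem 3.5 cannot be lowered.

First scale $M$ to have integer entries. Under best-case tie-breaking, also replace each $M_{je}$ by $(\ell+1)M_{je}+1$. A nonempty set had a nonnegative row sum before this replacement exactly when it has a positive row sum afterwards. Under either rule, then, we may assume that $S$ wins $j$ exactly when $M_j\mathbf 1_S\ge1$, where $M_j$ is row $j$.

**Lemma 4.1.** *There is a deterministic polynomial-time procedure that takes a set $T$ of $k\ge1$ voters and returns a nonempty set of issues. If some set $S^*$ wins all of $T$, the returned set wins at least $3k/(32(3+2\log k))$ voters of $T$.*

*Proof.* For a set $R$ of issues, let
$$Q(R)=\{x\in[0,1]^\ell:\ x_e=0\text{ for }e\notin R,\ M_jx\ge1\text{ for }j\in T\}.$$
Start with all issues in $R$. While there is an $e\in R$ such that no point of $Q(R)$ has $x_e=1$, delete $e$. Each check is a linear program. If $R$ becomes empty, return any single issue. Assume from now on that $S^*$ exists. The point $\mathbf 1_{S^*}$ shows that no member of $S^*$ is ever deleted.

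For $j\in T$, let $e_j\in R$ maximize $|M_{je}|$, and call this maximum $H_j$. Then $H_j\ge1$. Find $x^j\in Q(R)$ with $x^j_{e_j}=1$. Put $E=\{e_j:j\in T\}$ and $z=2k\sum_{j\in T}x^j$. Then $M_jz>0$ for all $j\in T$, the entries of $z$ lie in $[0,2k^2]$, and $z_e\ge2k$ for $e\in E$.

Compute a vertex of the polytope
$$\{y:\ \lfloor z\rfloor\le y\le\lceil z\rceil,\ M_jy=M_jz\text{ for }j\in T\}.$$
It has at most $k$ non-integer coordinates. Round these down to obtain an integer vector $w$ supported on $R$. Its entries lie in $[0,2k^2]$ and are at least $2k$ on $E$. Moreover, $M_jw>-kH_j$ for all $j\in T$.

Let $u$ be zero outside $E$, with 4-wise independent uniform signs on $E$. A sample space of size polynomial in $k$ suffices [2]. Multiplying by one further independent sign makes the distribution symmetric. For $Z=M_ju$ we have $\mathbb E Z^2\ge H_j^2$ and $\mathbb E Z^4\le3(\mathbb E Z^2)^2$. The Paley–Zygmund inequality gives $\Pr[Z^2\ge\mathbb E Z^2/4]\ge3/16$. By symmetry, $\Pr[Z\ge H_j/2]\ge3/32$.

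Enumerating the sample space, we find a $u$ for which $y=w+2ku$ satisfies $M_jy>0$ for at least $3k/32$ voters of $T$. The entries of $y$ are integers in $[0,4k^2]$. Write them in binary, so that $y=\sum_i2^i\mathbf 1_{S_i}$ with at most $3+2\log k$ terms. If $M_jy>0$, then $M_j\mathbf 1_{S_i}>0$ for some $i$. Return the set $S_i$ that wins the most voters of $T$. ∎

Taking $T$ to be the whole electorate shows why our lower bounds need $\eta>0$: when every voter can be won, $\Omega(n/\log n)$ of them can be won efficiently.

**Theorem 4.2.** *TCMS has a deterministic polynomial-time $O(n\log\log n/\log n)$-approximation.*

*Proof.* Put $k_0=\lceil\log n\rceil$, and partition the voters into at most $2n/k_0$ groups of size at most $k_0$. Apply Lemma 4.1 to every nonempty subset of every group, and return the best set found. There are at most $2n$ subsets per group.

If $\mathrm{OPT}>0$, an optimal solution wins $k\ge\mathrm{OPT}\cdot k_0/(2n)$ voters in some group. On this subset the procedure wins at least
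$$\frac{3k}{32(3+2\log k_0)}=\Omega\!\left(\mathrm{OPT}\cdot\frac{\log n}{n\log\log n}\right)$$
voters. ∎

**Corollary 4.3.** *TCMS has a polynomial-time $O(n/(\log n)^c)$-approximation for every constant $c<1$. Under randomized Almost-ETH, it has none for any constant $c>1$.*

## 5 Conclusion

With two candidates and real-valued issues, the best polynomial-time ratio for Max Support is $n/(\log n)^{1+o(1)}$, assuming randomized Almost-ETH. Knowing that a landslide is available does not improve this ratio. Assuming only P ≠ NP, an efficient adversary with that knowledge still cannot guarantee more than $n^\varepsilon$ votes. We leave open whether the factor $\log\log n$ in Theorem 4.2 is needed, and whether Theorem 3.5 can be proved with a deterministic reduction or with polynomially many issues.
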